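# What Low-Order Independence Tests Imply About Discrete Distributions and Causal Effects

Claude

*Autonomous unpublished manuscript*

**Abstract**

Independence tests with at most n conditioning variables leave infinitely many causal DAGs with latent and selection variables in contention. For finite-valued observed variables with a positive distribution, I show that one DAG, constructed from the test results, can stand in for all of them in two respects. First, a polynomial equation in the observed probabilities holds for every compatible DAG if and only if it holds for this one. These equations can go far beyond conditional independence: in an example with p binary variables and n = 2, they cut the dimension from at least 2^{p/2} to O(p²). Second, suppose a causal effect has a formula in the joint distribution that is valid for all compatible DAGs. With the sizes of the state spaces unrestricted, a collection of marginals determines the effect across all those DAGs if and only if it does so in this one. An anytime algorithm follows. Stage k uses tests on at most k variables. For any effect with such a formula, it either expresses the effect through marginals of at most 2k variables, or certifies that marginals of k variables do not in general determine it.

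## 1 INTRODUCTION

Spirtes (2001) studied causal discovery when only small conditioning sets can be tested and there may be latent variables and selection bias. His conclusions are qualitative: they concern ancestor relations and d-separation. Two quantitative questions remain.

The first is what the test results imply about the joint distribution. A DAG with latent variables can entail equations that are not conditional independences (Tian and Pearl 2002). Evans (2018) found all such equations for a single known DAG without selection. But DAGs that agree on every independence test can entail different equations, so his theorem does not say which equations a discovery algorithm may assert.

The second is which causal effects can be calculated. Jaber, Zhang, and Bareinboim (2019) gave a complete identification algorithm for partial ancestral graphs, and Chen and Mooij (2026) extended it to selection bias. Both take the whole joint distribution as input. An investigator who stops early because large tables are unreliable does not have that input. Lee and Bareinboim (2020) gave a sufficient condition for identification from marginals, but it assumes a known DAG and no selection.

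This paper reduces both questions to a single DAG built from the test results. Theorem 1 gives all the equations that hold throughout the compatible class. Theorem 2 transfers identification from marginals between that DAG and the class, for effects that have a formula in the joint distribution. Theorem 3 gives an anytime algorithm that is complete up to a factor of two in the size of the marginals. When n is large, the first two theorems are statements about ordinary Markov equivalence classes.

All results concern positive distributions of finite-valued observed variables. The tests are supplied by an oracle, and inequality constraints are not characterized.

## 2 CAUSAL DAGS

A DAG G(O,S,L) has observed variables O, binary selection variables S, and latent variables L. Put p = |O|. Edges out of S play no role once S = 1 is conditioned on, so I assume there are none. Every vertex counts as its own ancestor.

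A **model** of G gives each variable a conditional distribution given its parents. Observed variables have finitely many values, and latent variables are unrestricted. The **observed distribution** P is the distribution of O given S = 1. It is always assumed to exist and to be strictly positive. For disjoint X, Y ⊆ O, the **effect** of X on Y is the table P(y | do(x), S = 1).

The **n-oracle** reports whether a and b are d-separated given Z ∪ S, for a, b ∈ O and Z ⊆ O with |Z| ≤ n. As in Spirtes (2001), **n-O-Equiv**(G) is the class of DAGs with the same n-oracle as G. From that paper I use only Lemma 6 and the construction preceding it.

**Fact 1:** G is a subgraph of a DAG G_n in n-O-Equiv(G) with the following property. If two observed variables can be d-separated in G_n by observed variables together with the selection variables, then n or fewer observed variables suffice. If G has no selection variables, neither does G_n.

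Call G_n the **closure** of G. Every model of G can be regarded as a model of G_n with the same observed distribution and effects.

## 3 ANCESTRAL GRAPHS AND NESTED MARKOV MODELS

The following notions are from Richardson and Spirtes (2002). A **collider path** or walk is one whose interior vertices are all colliders. A single edge counts. A collider walk between distinct vertices can be shortened to a collider path.

A **maximal ancestral graph** (MAG) has at most one edge, →, ↔ or —, between any two vertices, and satisfies two conditions.

- It has no directed cycle, no edge a ↔ b with a an ancestor of b, and no arrowhead at an endpoint of an undirected edge.
- If every interior vertex of a collider path is an ancestor of an endpoint, then the endpoints are adjacent.

A MAG is **directed** if it has no undirected edges. In a directed MAG, two non-adjacent vertices are m-separated by their remaining ancestors. A **district** is a component under ↔. A distribution is **Markov** to a graph if every m-separation is a conditional independence.

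The MAG of G(O,S,L) has vertex set O and represents the observed d-separations. It joins a and b exactly when G has an **inducing walk** between them, that is, a walk whose non-colliders are latent and whose colliders are ancestors of {a,b} ∪ S. The edge has a tail at a exactly when a is an ancestor of {b} ∪ S.

Every MAG is the MAG of its **canonical DAG**. This DAG replaces each ↔ by a latent common parent and each — by a selected common child.

**Fact 2** (Zhang 2008): The adjacencies of a MAG, with one separating set for each non-adjacent pair, determine its Markov equivalence class. Orientation rules compute from them the partial ancestral graph (PAG) of the class and a MAG in the class.

**Fact 3** (Zhao, Zheng, and Liu 2005): Two MAGs are Markov equivalent if and only if they have the same minimal collider paths. A collider path is minimal if no proper subsequence with the same endpoints is a collider path.

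**Fact 4** (Zhang and Spirtes 2005, Lemma 1 and Theorem 3): Markov equivalent directed MAGs are joined by a sequence of equivalent directed MAGs, each step exchanging an edge a → b with a ↔ b. At each step, the graph containing a → b satisfies the following.

- Every parent of a is a parent of b.
- If d ↔ a, then d → b or d ↔ b.
- If ⟨d_j,…,d_0,a,b⟩ is a path with j ≥ 1 on which d_0,…,d_{j−1} are colliders and parents of b, then d_j is adjacent to b.

**Fact 5** (Sadeghi and Lauritzen 2014): Let M be a directed MAG, and let H be an acyclic graph on the same vertices with edges → and ↔. Suppose each pair non-adjacent in M is m-separated in H by the pair's remaining M-ancestors. Then every m-separation of M holds in H. This is their equivalence of pairwise and global Markov properties, applied to m-separation in H.

A vertex v of a directed MAG M is **fixable** if no other member of its district is a descendant of v. Fixing v replaces M by M_v, which lacks the edges with an arrowhead at v. It replaces P by

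$$P_v = P\cdot u(v)\,/\,P(v\mid \text{non-descendants of } v),$$

where u is uniform. The **nested Markov model** 𝒩(M) consists of the positive distributions that are Markov to M and remain Markov to the current graph after every sequence of fixings (Richardson, Evans, Robins, and Shpitser 2023). The factor u(v) only turns their kernels into distributions. Within the positive distributions, 𝒩(M) is defined by polynomial equations.

**Fact 6** (Evans 2018): For a directed MAG M, 𝒩(M) is the set of positive distributions that satisfy every polynomial equation satisfied by all observed distributions of the canonical DAG of M.

## 4 THE REPRESENTATIVE DAG

Given the n-oracle for G, proceed as follows.

1. Test each pair against all conditioning sets of size at most n. By Facts 1 and 2, the closures of all members of n-O-Equiv(G) have Markov equivalent MAGs. Compute their PAG π and choose any MAG M in their class.
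2. In the graph formed by the undirected edges of M, repeatedly remove a vertex whose remaining neighbors are pairwise adjacent. The set K that is left is the **core**. It carries the undirected graph induced by M.
3. Form M° from M by directing the remaining undirected edges at each removed vertex into that vertex, at the time of its removal.
4. Form the directed graph M\* from M° by replacing the edges within K by a complete DAG on K.

The **representative DAG** D is the canonical DAG of M°, except that it has one selection variable for each maximal clique of K, a child of all members of that clique. Define

$$\mathcal N=\{P\in\mathcal N(M^*) : P(K)\text{ is Markov to the undirected graph on }K\}.$$

**Theorem 1:** Fix finite state spaces for O. The set 𝒩 depends only on the n-oracle, and:

(a) Every positive observed distribution of every DAG in n-O-Equiv(G) belongs to 𝒩.

(b) D belongs to n-O-Equiv(G), and every polynomial that vanishes on the observed distributions of D vanishes on 𝒩.

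So a polynomial equation holds throughout n-O-Equiv(G) if and only if it holds for D, and if and only if it holds on 𝒩. If some DAG in the class has no selection variables, then K is empty and D has none either.

The set 𝒩 can be much smaller than the conditional independence model. Take p = 2m + 2 binary variables and the MAG

A ↔ B ↔ N_1 ↔ ⋯ ↔ N_m,  N_i → Z_i for each i,  Z_1 → ⋯ → Z_m → A.

Each Z_i is separated from its other non-descendants by its parents. A is separated from its non-neighbors by Z_m. The remaining non-adjacent pairs are marginally separated. Hence this MAG can serve as M already for n = 2.

In the parameterization of Evans and Richardson (2014), the ordinary Markov model has 2^{m+1} free parameters for the head {A,B} alone. The nested model has one parameter for each interval of the bidirected path, a second if the interval contains A, and 4m − 2 for the Z_i (Evans and Richardson 2019). Its dimension is therefore

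(m+2)(m+5)/2 + 4m − 2.

By Theorem 1, tests of order two confine every compatible causal model, whatever its latent and selection variables, to this set of quadratic dimension.

For causal effects, let 𝒢 be either n-O-Equiv(G) or, when G has no selection variables, its subclass without selection variables.

An effect **has a formula** in 𝒢 if, for each choice of state spaces, one rational function of P gives the effect in all models of all DAGs in 𝒢. The denominator must not vanish at positive distributions.

The algorithms of Jaber et al. (2019), without selection, and of Chen and Mooij (2026), with selection, test for this. Applied to π, they either return such a formula or establish that some DAG represented by π does not identify the effect from the joint distribution. By Fact 1, a formula valid for π is valid throughout 𝒢.

Let 𝒜 be a nonempty family of subsets of O. Say that 𝒜 **determines** the effect in a class of DAGs if any two models from the class have the same effect whenever they have the same observed state spaces and the same marginal P(W) for each W ∈ 𝒜. The state spaces may have any finite size. No restriction is placed on how the effect is computed from the marginals.

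**Theorem 2:** Suppose an effect has a formula in 𝒢. Then 𝒜 determines it in 𝒢 if and only if 𝒜 determines it in the single DAG D.

The hypothesis cannot be dropped. For two dependent variables D may be X → Y, while the class also contains X ← Y.

## 5 ANYTIME CAUSAL EFFECT ALGORITHM

When an effect has a formula, intervening on members of X in the core makes no difference in D (Lemma 5). In the following definitions X is therefore replaced by X∖K. Graphical terms refer to M°.

Let R be the set of vertices outside X ∪ K that have a directed path to Y avoiding X. Paths of length zero count. There are two kinds of **factor**:

- each district E of the subgraph induced on R, with **scope** E ∪ pa(E);
- each maximal clique of K, with itself as scope.

The **boundary** ∂𝓕 of a set 𝓕 of factors consists of the variables in its scopes that lie in X ∪ Y or in the scope of a factor outside 𝓕. The other variables in its scopes form its **interior**.

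Fix W ⊆ O. Join two factors when their scopes share a variable outside W ∪ X. The resulting connected classes are the **W-blocks**.

Two vertices outside K are **W-linked** in any of three cases:

- they are joined by ↔;
- one is a parent of the other and is not in W;
- they have parents in the same connected component of K∖W.

A set is **W-connected** if the links among its members connect it. The maximal W-connected subsets of R are the **W-components**. Each is the union of the districts in one W-block.

A **hedge** for a W-component C is a W-connected set F with C ⊊ F ⊆ O∖K, in which every vertex has a directed path within F to C. This adapts a notion of Shpitser and Pearl (2006).

A W-block is **good** if its boundary lies in W and its W-component, if it has one, has no hedge. That component is then also called good. For each good W-component C, Lemma 6 computes a table T_{W,C} from P(W) by sums, products and ratios. The idea of assembling an effect from factors identified in different marginals is due to Lee and Bareinboim (2020).

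**Anytime Causal Effect Algorithm**

For k = 2, 3, …, until interrupted:

A) Carry out the construction of Section 4 with n = k − 2.

B) Use π to test whether the effect has a formula. If not, the answer at this stage is "Can't tell".

C) For each factor, find a set W with |W| ≤ k and a good W-block containing that factor. If some factor has none, the answer at this stage is "Can't tell".

D) While two of the chosen sets of factors 𝓕 and 𝓕′ overlap, replace 𝓕 by 𝓕∖𝓕′ or 𝓕′ by 𝓕′∖𝓕, keeping the boundary of size at most k. Discard empty sets.

E) Let 𝓕_i be the resulting sets, with boundaries ∂_i and interiors I_i. Let W_i be the set W from which 𝓕_i came. Put V_i = W_i ∪ ∂_i and ∂ = ⋃∂_i. Output

$$\sum_{\partial\setminus(X\cup Y)}P(\partial\cap K)\prod_i\Big[\sum_{I_i\cap V_i}P(I_i\cap V_i\cap K\mid\partial_i\cap K)\prod_C T_{V_i,C}\Big].\tag{1}$$

Here C ranges over the V_i-components made of districts in 𝓕_i. The table P(∂ ∩ K) is obtained as the maximum entropy distribution with marginals P(∂_i ∩ K).

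**Theorem 3:** Consider stage k, and suppose the effect has a formula in 𝒢 for n = k − 2.

(a) If step C succeeds, then (1) uses only marginals of at most 2k variables and equals the effect in every model of every DAG in 𝒢.

(b) If step C fails, then on suitable finite state spaces D has two models, with positive observed distributions faithful to D, that agree on all marginals of at most k variables and have different effects.

Step A makes O(p^k) oracle calls. Steps C and D and the construction of expression (1) take time p^{O(k)}.

An answer is therefore never retracted at a later stage. The time bound does not cover numerical evaluation of (1), and I do not claim that the factor two is optimal.

## 6 APPENDIX

An **error model** writes each member of O recursively as a function of other members of O and of some of a finite family of independent errors. Its graph H has a → b when a is an argument of the function for b, and a ↔ b when a and b share an error. Its distribution is Markov to H. Substituting out the latent variables turns any model without selection into an error model, with the latent projection as its graph.

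For a directed MAG M, write **H ≤ M** if:

(i) every directed edge of H is in M; and

(ii) distinct vertices a and b are adjacent in M whenever H has a collider walk between them whose interior vertices are M-ancestors of a or b.

This relation is inherited by subgraphs of H.

**Lemma 1:** If a positive distribution P comes from an error model with graph H ≤ M, then P ∈ 𝒩(M).

Proof. Let a and b be non-adjacent in M. By (i), their M-ancestors form an ancestral set in H. A path that m-connects a and b in H given the rest of this set stays in the set, so it is a collider path. This is excluded by (ii). By Fact 5, P is Markov to M.

By induction on the number of fixings, it now suffices to prove the following. If v is fixable, then M_v is a MAG and P_v comes from an error model with graph ≤ M_v.

Let A consist of v and its non-descendants in M. This set is ancestral in both graphs, and v has no child in it. Define:

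- Δ, the district of v in the subgraph of H induced on A;
- T = Δ ∪ pa_H(Δ);
- Λ, the errors used by members of Δ;
- C, the vertices outside A that use an error in Λ.

*The new model.* The event that A takes a given value is the intersection of two events. The equations for Δ give one, which involves only Λ and the value of T. The equations for A∖Δ give the other, which involves only errors outside Λ. So given A, the errors Λ are independent of the other errors, and their law depends only on T.

Replace v by an independent uniform variable. Using one new error, draw Λ′ from that conditional law at the current value of T. Let the members of C use Λ′ in place of Λ.

Then A has law P(A∖{v})u(v). Given A, the errors feeding O∖A have the same joint law as before. The new distribution is therefore P_v.

Its graph is contained in the graph H′ obtained from H by deleting the edges with arrowheads at v, and adding all edges t → c and c ↔ c′ for t ∈ T and c, c′ ∈ C.

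*Every member of Δ is an M-ancestor of every c ∈ C.* Write s ≈ t if s = t or H has a bidirected walk between them whose interior vertices are M-ancestors of s or t. If s ≈ r ≈ t and r is an M-ancestor of s or t, then s ≈ t.

Suppose the claim fails for c. Then there is a chain v = d_0 ≈ d_1 ≈ ⋯ ≈ d_m = c whose interior terms lie in Δ and include a non-ancestor of c. Take a shortest such chain.

No interior term d_j is an ancestor of a neighboring term, for then d_j could be deleted. A non-ancestor of c would survive the deletion: if d_j is one, so is that neighbor, and the neighbor is then neither v nor c.

Also v is not an ancestor of d_1, because d_1 ∈ A∖{v}. And c is not an ancestor of d_{m−1}, because A is ancestral. By (ii), consecutive terms are therefore joined by ↔ in M. This puts the descendant c in the district of v, contrary to fixability.

*H′ ≤ M.* Each t ∈ T is now an M-ancestor of each c ∈ C, and H has a collider walk from t to c through Δ. By (ii), t → c is in M. This proves (i) for H′.

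Take a collider walk in H′ as in (ii), with endpoints a and b. If it uses an added edge, it contains a member of C, so all of Δ consists of M-ancestors of a or b. Replace each added edge by a collider walk of H through Δ that preserves its arrowheads. Condition (ii) for H shows that a and b are adjacent in M.

*H′ ≤ M_v.* Condition (i) is clear. Condition (ii) could fail only for a pair v, a whose edge in M has an arrowhead at v. A collider walk in H′ starting at v begins v → w. If w equals a or is an ancestor of a, then v is an ancestor of a in M, contradicting that arrowhead. Nor can w be an ancestor of v. So (ii) holds.

The same argument, with M_v in place of H′, shows that M_v is maximal. Q.E.D.

**Lemma 2:** Markov equivalent directed MAGs have the same nested Markov model.

Proof. By Fact 4, we may assume that M contains a → b, that M′ contains a ↔ b, and that they otherwise agree.

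First, M′ ≤ M. Indeed, a non-adjacent pair is separated by its remaining M-ancestors in M, and hence in M′. Lemma 1 and Fact 6 give 𝒩(M′) ⊆ 𝒩(M).

For the reverse inclusion, take a model of the canonical DAG of M. Give b access to all errors used by a. The parents of a are parents of b, so b can compute the value of a for itself. The resulting error model has a graph contained in H, where H is M′ with an *extra* edge d ↔ b for each d such that d ↔ a and d → b. It suffices to show H ≤ M′. Condition (i) is clear.

For (ii), take a collider path of the specified kind between two given vertices, with as few extra edges as possible. Suppose it contains an extra edge d_0 ↔ b. Let d_0, d_1, …, d_m be the part that leads away from b to an endpoint.

If all the d_j are parents of b in M′, replace that part and the extra edge by d_m → b.

Otherwise let d_j be the first that is not. If d_j = a, then d_j ↔ b is in M′. If d_j ≠ a, apply Fact 4 to ⟨d_j,…,d_0,a,b⟩ to see that d_j is adjacent to b. The edge cannot be b → d_j, since d_{j−1} → b and the edge from d_j has an arrowhead at d_{j−1}. So again d_j ↔ b is in M′, and this edge can replace the subpath from d_j to b.

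Either replacement reduces the number of extra edges. Hence the path lies in M′, and its endpoints are adjacent by maximality. Q.E.D.

**Lemma 3:** For any MAG M, the graphs M° and M\* are MAGs, and M° is Markov equivalent to M. If M_1 and M_2 are Markov equivalent, then they have the same core, and M_1\* and M_2\* are Markov equivalent.

Proof. Let U be the set of endpoints of undirected edges of M. Only edges within U are changed or added, and they are directed acyclically. No arrowhead enters U from outside, and in M° none enters K. So both new graphs are ancestral. In each, the parents of a vertex of U are pairwise adjacent.

If an interior vertex of a collider path lies in U, its two neighbors are its parents. They are then the endpoints, and they are adjacent. So between vertices non-adjacent in the new graph, the collider paths are exactly those of M. Their interior vertices lie outside U and keep their descendants. This proves maximality. By Fact 3 it also proves both equivalences, provided the cores agree.

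Each vertex of the core K of M_1 has two non-adjacent neighbors in K and is a non-collider between them. It is also a non-collider between them in M_2. So in M_2 it has a tail on an edge to another member of K.

If some vertex of K had an arrowhead in M_2, that edge would have to be directed, putting an arrowhead at the next vertex. Repeating the argument would give a directed cycle. Thus all edges within K are undirected in M_2, and no member of K can be the first to be removed. So K lies in the core of M_2, and symmetry gives equality. Q.E.D.

**Lemma 4:** If P is a positive observed distribution of a DAG G with MAG M, then P ∈ 𝒩(M\*) and P(K) is Markov to the undirected graph on K.

Proof. Let U be the set of observed ancestors of S. It contains the endpoints of all undirected edges of M and has no arrowheads. So P(U) is Markov to the undirected graph induced on U.

Marginalizing out a vertex with pairwise adjacent neighbors preserves the Markov property for the remaining graph. Hence P(K) is Markov, and P(U) factorizes according to the DAG that M\* induces on U.

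Take the moral graph of the ancestors of S and delete U ∪ S. Let Λ_j be the components that remain. Given U and S = 1, the Λ_j are independent, and the law of each depends only on its neighbors in U.

So P can be generated without selection. Draw U according to M\*. Then draw each Λ_j as a single latent variable whose parents are its neighbors in U. Then draw everything else as in G. Let H be the resulting latent projection.

Within U, H agrees with M\*. Any other edge of H has arrowheads only outside U. It corresponds to a walk in G that retains those arrowheads, has latent non-colliders, and has colliders among the ancestors of S. Such a walk is inducing. If the edge is a → b, then a is an ancestor of b or of S, while b is an ancestor of neither a nor S. This proves (i) for H and M\*.

For (ii), consider a collider path of the specified kind with at least two edges. If an interior vertex is in U, the endpoints are parents of it in M\*, and so are adjacent. Otherwise each interior vertex is an ancestor of an endpoint in G. The corresponding walks then concatenate to an inducing walk in G, so the endpoints are adjacent.

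Hence H ≤ M\*, and Lemma 1 applies. Q.E.D.

**Proof of Theorem 1.** Lemmas 2 and 3 show that 𝒩 does not depend on the choices made. For (a), regard the given model as a model of its closure and apply Lemma 4.

Using one selection variable per maximal clique gives the same observed d-separations as using one per edge. So D has MAG M°, and D belongs to the class by Lemma 3.

By the Hammersley–Clifford theorem (Lauritzen 1996), selection in D can give K any positive Markov distribution μ. Thus D generates μ·P′(O∖K | K) for every observed distribution P′ of the canonical DAG of M\*.

Suppose the polynomial f vanishes on the observed distributions of D, and let P ∈ 𝒩. The rational function P′ ↦ f(P(K)·P′(O∖K | K)) vanishes at all those P′. By Fact 6 it vanishes on 𝒩(M\*). Taking P′ = P gives f(P) = 0. Q.E.D.

**Lemma 5:** If the effect of X on Y has a formula in 𝒢, then in every model of D it equals the effect of X∖K on Y.

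Proof. Assume K is nonempty, so that 𝒢 allows selection. Suppose M° has a path x, w, …, y from X ∩ K to Y that contains no other member of X, with every edge undirected or pointing toward y.

Add to D a latent parent of x and w. In any moral graph used to test an observed d-separation, its neighbors are already pairwise adjacent. So the new DAG is in 𝒢.

Let the variables on the path form a symmetric Markov chain of signs, in which consecutive signs agree with probability 3/4. Let the other observed variables be independent uniform signs. The dependence of x and w can be produced by the original edge or selection variable, or by the new latent. These two models have the same observed distribution. Intervening on x moves y in the first and not in the second, which contradicts the existence of a formula.

So no such path exists. Hence no member of X ∩ K is a parent of R, and the components of K that meet Y ∪ pa(R) are disjoint from X. In D, intervening on X ∩ K leaves the law of those components and the mechanisms of R unchanged. Q.E.D.

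From now on X ∩ K = ∅. For a model of D and F ⊆ O∖K, let Q[F] be the distribution of F when its observed parents outside F are set by intervention.

An **array** (μ,t) consists of a positive Markov distribution μ on K and, for each district E of R, an arbitrary real function t_E of E ∪ pa(E). For an array and a good W-component C, put

$$\theta(\mu,t)=\sum_{(R\cup K)\setminus Y}\mu\prod_E t_E,\qquad 
T_{W,C}(\mu,t)=\sum_{(C\cup K)\setminus W}\mu(K\setminus W\mid K\cap W)\prod_{E\subseteq C}t_E .$$

The array of a model of D has μ = P(K) and t_E = Q[E]. Its θ is the effect.

**Lemma 6:** For a good W-component C, there is an expression built from P(W) by sums, products and ratios that equals T_{W,C} in every model of D.

Proof. The operations are those of Tian and Pearl (2002). Call F ⊆ O∖K closed if its parents outside F ∪ K lie in W. For closed F, let

$$T_F=\sum_{(F\cup K)\setminus W}P(K\setminus W\mid K\cap W)\,Q[F].$$

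Start from F = O∖K, where T_F = P(W∖K | W ∩ K). Two operations lead to smaller closed sets.

If F′ is ancestral within F, then T_{F′} is the sum of T_F over (F∖F′) ∩ W.

If F_j are the maximal W-connected subsets of F, then T_F = ∏T_{F_j}. This holds because the F_j share no latent variable and no summed variable, and depend on different components of K∖W, which are independent given K ∩ W. In a topological order with K first, the marginal of T_{F_j} on an initial segment does not depend on later variables. So T_{F_j} is the product, over w ∈ F_j ∩ W, of the conditional probabilities of w given its predecessors under T_F.

Alternately pass to the ancestors of C and to the W-connected piece containing C. When nothing changes, the set reached is either C or a hedge for C. Since C is good, it is C. Q.E.D.

Every hedge survives both operations, so this iteration also tests for hedges in polynomial time.

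The next two lemmas turn arrays into models. They draw on the parity construction of Shpitser and Pearl (2006) and on the perturbations of the uniform distribution used by Evans (2018).

Each variable will be a tuple of finite-valued **registers**. A vertex **reads** its own registers and those of its parents in D. A **layer** is a model of D of this kind. Layers are combined by running them independently and selecting a unit when it is selected in all of them. All expectations are conditional on selection.

**Lemma 7:** For each W ⊆ O there are a layer, real functions k_v of the registers read by v for v ∈ R, and a function φ of the registers at Y, with the following properties.

1. For J ⊆ R, E[∏_{v∈J} k_v | registers at W] = 0 unless J is a union of good W-components.
2. Under the intervention that sets all registers at X to +1, E[φ ∏_{v∈R} k_v] ≠ 0.

Proof. Any two W-linked vertices can be given a pair of signs σ and σν, located outside W, of which each vertex reads one. Here σ is uniform, ν is independent of σ, and Eν > 0.

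For a bidirected or directed link, put one uniform sign at the latent parent or at the tail, and take ν = 1. For a link through K, use the two ends of a symmetric chain of signs, as in Lemma 5, along a path in K∖W.

A **tree system** on a W-connected set F consists of independent such pairs on a spanning tree of links. Let s_v be the product of the signs belonging to v. Then E∏_{v∈J} s_v is positive for J = F. It is zero for ∅ ≠ J ⊊ F, because some tree link has just one end in J.

Treat the W-components C independently, using fresh registers for each construction. Take a tree system s on C and put k_v = s_v h_v. If C is good, take h_v = 1 and φ_C = 1. Otherwise we need h_v and a function φ_C of the registers at Y such that

$$E\Big[\prod_{v\in C}h_v\;\Big|\;\text{registers at }W\Big]=0,\qquad E_{\rm do}\Big[\varphi_C\prod_{v\in C}h_v\Big]\ne0.\tag{2}$$

The lemma then follows with φ = ∏φ_C. Functions not specified below equal 1.

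*Case 1: the boundary of the block is not in W.* Then some z ∈ (X ∪ Y)∖W lies in one of its scopes.

- If z ∈ X, it is a parent of some v ∈ C. Let h_v be a uniform sign located at z.
- If z ∈ Y ∩ R, then z ∈ C. Let h_z = φ_C be a uniform sign at z.
- If z ∈ Y ∩ K, run a chain of signs in K∖W from z to a parent of some v ∈ C. Let φ_C and h_v be its ends.

Each choice satisfies (2).

*Case 2: C has a hedge F.* Then F meets X, since otherwise F ⊆ R and C would not be maximal. For each d ∈ F∖C choose a child c(d) in F. Following these children always leads into C.

Take a tree system r on F and independent noise signs N_d of mean 1/2. Define registers Z_d for d ∈ F∖C, and functions χ_v for v ∈ C, by

$$Z_d=N_d\,r_d\prod_{c(d')=d}Z_{d'},\qquad \chi_v=r_v\prod_{c(d)=v}Z_d .$$

Without intervention, χ = ∏_{v∈C} χ_v equals the product of all the N_d and all the ν in the tree system. Let β > 0 be its mean.

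Root the tree in C. Each d ∈ F∖C has its own uniform σ on the link toward the root. So given the N_d and the ν, the r_d for d ∈ F∖C are independent and uniform, and hence so are the Z_d. The Z_d are the only registers of this construction that can lie in W. Therefore E[χ | registers at W] = β.

Under the intervention, let F′ consist of C and those d whose chain d, c(d), … reaches C without meeting X. Then F′ ≠ F and

$$\chi=\prod_{d\in F'\setminus C}N_d\prod_{w\in F'}r_w .$$

A link inside F′ contributes its factor Eν to the mean. A link with one end in F′ contributes 0, or 1 if its sign is located at X. At least one factor 1/2 has disappeared. So the mean is 0 or at least 2β, and in particular it is not β.

Take a further tree system s′ on C, and put ρ = E∏s′_v. Set h_v = χ_v s′_v + a_v, with constants chosen so that ∏a_v = −ρβ. Averaging ∏h_v over s′ removes all mixed terms and leaves ρ(χ − β). This gives (2). Q.E.D.

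**Lemma 8:** Suppose two arrays on the same state spaces have different θ. Suppose also that for each W ∈ 𝒜 they agree on μ(K ∩ W) and on T_{W,C} for every good W-component C. Then D has two models, with positive observed distributions faithful to D, that agree on P(W) for all W ∈ 𝒜 and have different effects.

Proof. Apply the following construction to each array.

In a main layer, give K the law μ, and give the vertices of R ∪ X independent uniform registers on their original state spaces. For each district E, expansion in indicator functions gives

$$t_E=\sum_{i}\prod_{v\in E}f_{v,i}(v,\mathrm{pa}(v)),$$

where i ranges over the values of E ∪ pa(E).

Put independent uniform labels i on the latents of a bidirected spanning tree of E. Let g_v be the sum of f_{v,i} over those i that equal all labels on tree edges at v. Averaging ∏_{v∈E} g_v over the labels gives t_E times a positive constant, which depends only on the graph and the state spaces.

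Add the layer of Lemma 7 for each W ∈ 𝒜, with functions k_v^W and φ^W. At each v ∈ R add a sign B_v. Given the layers, these signs are independent with means

$$\varepsilon\, g_v\prod_{W\in\mathcal A}k_v^W .$$

Choose ε > 0 so that these means lie in (−1,1) for both arrays. Finally, pass each B_v along a directed path in R to Y through fresh registers, each agreeing with the previous one with probability 3/4. The observed distributions are positive.

*The marginals agree.* Fix W ∈ 𝒜. The copies are obtained from the B_v by a fixed channel. So it suffices to compare, for each J ⊆ R, the expectation of ∏_{v∈J} B_v times the indicator of a value of the layer registers at W.

This expectation is ε^{|J|} times a product with one term for each layer. Only the main term depends on the array. The term from the layer for W vanishes unless J is a union of good W-components. In that case the main term is a fixed constant times

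$$\mu(K\cap W)\prod_{C\subseteq J}T_{W,C}(\mu,t),$$

by the factorization used in Lemma 6. This is the same for both arrays.

*The effects differ.* Set the main registers of X to x and its other registers to +1. Multiply together the indicator that the main registers of Y equal y, all the φ^W, and the final copies of all the B_v. This is a function of the registers at Y. By Lemma 7, its expectation is θ(μ,t)(x,y) times a nonzero constant common to both models.

*Faithfulness.* For each observed d-connection of D, some positive binary model exhibits the corresponding dependence given S = 1. This follows from Meek (1995), after relabeling values of S if necessary. Add these as further layers to both models. Conditional mutual information adds across independent layers, so both become faithful. Q.E.D.

**Lemma 9:** Suppose the effect has a formula in 𝒢. Then there are rational functions t_E(P) such that, for every model from 𝒢, the array (P(K), t(P)) has two properties. Its θ is the effect. For every W and every good W-component C, its T_{W,C} is the expression in P(W) given by Lemma 6.

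Proof. The O-components are the districts of R. Suppose one of them, E, is not good. Take t ≡ 1, and form a second array by doubling t_E. Lemma 8 with 𝒜 = {O} then contradicts the existence of a formula.

So Lemma 6 expresses each Q[E] in D as a rational function t_E(P). Any arguments outside E ∪ pa(E) are held at fixed values.

Both properties hold in models of D. When the effect is written by its formula, both are rational identities in P whose denominators do not vanish at positive distributions. By Theorem 1 they hold throughout 𝒢, where P(K) is also Markov. Q.E.D.

**Proof of Theorem 2.** One direction holds because D ∈ 𝒢. For the other, take two models from 𝒢 with the same marginals on 𝒜 and different effects. Their arrays from Lemma 9 satisfy the hypotheses of Lemma 8. So 𝒜 does not determine the effect in D. Q.E.D.

**Proof of Theorem 3.** (a) Step D rests on the standard uncrossing inequality

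$$|\partial(\mathcal F\setminus\mathcal F')|+|\partial(\mathcal F'\setminus\mathcal F)|\le|\partial\mathcal F|+|\partial\mathcal F'| .$$

A variable counted twice on the left lies in both boundaries on the right, and a variable counted once lies in at least one. So a replacement is always available. It preserves the union of the sets and reduces their total size. Step D therefore ends with a partition of the factors in which |∂_i| ≤ k, and hence |V_i| ≤ 2k.

Since ∂_i ⊆ V_i, the set 𝓕_i is a union of V_i-blocks whose boundaries lie in V_i. Let C′ be the component of one of them, and let C be the good W_i-component containing C′. If F were a hedge for C′ relative to V_i, it would meet X. Then F ∪ C would be a hedge for C relative to W_i. So all these V_i-blocks are good.

Take the array (μ,t) of Lemma 9, and write μ as a product of clique potentials. Each interior variable occurs in the factors of only one 𝓕_i. Hence

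$$\mu=\mu(\partial\cap K)\prod_i\mu(I_i\cap K\mid\partial_i\cap K),$$

and μ(∂ ∩ K) is a product of positive functions of the sets ∂_i ∩ K. A distribution of that form is the unique maximum entropy distribution with its marginals on those sets (Lauritzen 1996).

In θ(μ,t), sum first over I_i∖V_i for each i. The components of K∖V_i are independent given their neighbors, so this produces

$$\mu(I_i\cap V_i\cap K\mid\partial_i\cap K)\prod_C T_{V_i,C}.$$

The remaining sums give (1). By Lemma 9, this is the effect, and each T_{V_i,C} is computed from P(V_i).

(b) Let 𝒜 consist of all sets of size at most k. It suffices to supply two arrays for Lemma 8.

If some district E is in no good block, take t ≡ 1 and form the second array by doubling t_E.

Suppose instead that a maximal clique Ω is in no good block. For each W ∈ 𝒜, some path in K∖W leads from Ω to Y ∪ pa(R). Otherwise the block of Ω would contain no district and have its boundary in W, so it would be good.

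Put independent symmetric chains of signs along these paths, with ends a_W in Ω and b_W in Y ∪ pa(R). Let μ_0 be their joint law, and put

$$\mu^{\pm}=\mu_0\Big(1\pm\tfrac12\prod_{W\in\mathcal A}a_W\Big).$$

Both are positive Markov distributions. They agree on K ∩ W, because under μ_0 the sign a_W has mean zero and is independent of the other chains and of all registers at W.

A good W-component has parents only in components of K∖W that are disjoint from Ω. The conditional law of those components given K ∩ W is the same under μ⁺ and μ⁻. So for any common t, the tables T_{W,C} agree.

Assign each b_W not located in Y to one district that has its location as a parent. Let t_E be the product of the signs assigned to E. Multiply θ(μ^±,t) by the remaining b_W and sum over y. The result is a positive constant times ±∏E_{μ_0}[a_W b_W], which is nonzero. So the two arrays have different θ.

It remains to bound the running time. Two distinct maximal cliques of K contain a non-adjacent pair, and every set separating that pair contains their intersection. By Fact 1 the intersection has at most n vertices. Each set of n + 1 vertices therefore lies in at most one maximal clique, and there are p^{O(k)} factors. There are O(p^k) sets W. Blocks, hedges and the replacements of step D are computed in time polynomial in p and the number of factors. Q.E.D.
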